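# Data Augmentation Matches Weight Sharing in Local Linear Recovery by Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry of a target function can be built into the network by weight sharing, or into the data by augmentation. We compare the two by their optimistic sample sizes, that is, by the fewest labels that guarantee local linear recovery. For fully-connected tanh networks of any depth and width, and any group of permutations of the input coordinates, we prove that augmentation needs exactly as many labels as the best weight-shared network. The only hypothesis is that no symmetry reverses the sign of a neuron of the target. Without it, the gap can be quadratic. For almost every periodic convolutional target we prove more: each shifted copy of a sample is worth one independent sample. Augmentation by any set of $r$ shifts therefore lowers the optimistic sample size from $M$ to exactly $\lceil M/r\rceil$.

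**Keywords:** local linear recovery, optimistic sample size, data augmentation, weight sharing.

## 1 Introduction

How many labels does a symmetry save? Zhang et al. (2024) introduced a measure fine enough to compare architectures exactly. A target has a local linear recovery (LLR) guarantee if the data determine it within the linearization of the model at some parameter that represents it. Its optimistic sample size is the least number of samples for which this happens. For two-layer tanh networks, they computed what it costs to untie the weights of a convolutional network (CNN), and what it costs to connect its layers fully.

Their comparison uses each label once. If the target is invariant under a group $G$, as a periodic CNN with average pooling is under shifts, then each label can be reused at every transformed input. We ask how much of the advantage of weight sharing this reuse wins back.

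Counting equations does not settle the question. The copies of one input in $\mathbb R^d$ form a very special configuration, with only $d$ degrees of freedom however large $G$ is. They must nevertheless determine all the symmetry-breaking directions that weight sharing would have removed. This can fail even for a linear model (Remark 1).

We obtain three results.

(i) For deep tanh networks, full augmentation lowers the optimistic sample size to the number of $G$-orbits of parameters in the target's minimal network, provided no symmetry reverses the sign of a neuron. This is exactly the value achieved by weight sharing (Theorem 3). No genericity of the weights is assumed.

(ii) When $G$ acts freely on inputs and neurons and the weights are generic, every minor of the augmented tangent matrix is nonzero almost everywhere. This determines the optimistic sample size for every partial augmentation (Theorem 4).

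(iii) The equivalence has two limits. Neurons that change sign can make augmentation quadratically more expensive than sharing. Also, the saving does not extend to uniqueness among all interpolating networks (Section 6).

## 2 Related works

We use the LLR framework of Zhang et al. (2024). Their upper bounds for deep neural networks (DNNs) rest on the embedding principle (Zhang et al., 2021), and their exact values concern two-layer networks. For deep tanh networks, Fefferman (1994) and Vlačić and Bölcskei (2021) proved identifiability by studying complex poles, a device that we borrow. Grohs and Trödler (2026) proved that the parameter derivatives of every irreducible tanh network are linearly independent. Their theorem is the closest earlier result, and for scalar outputs it is the case of our Theorem 2 with trivial group. It applies to independently chosen inputs and does not give the rank on group orbits.

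Shahverdi et al. (2026) showed that an identifiable network computing an equivariant function is equivariant layer by layer, extending the shallow result of Agrawal and Ostrowski (2022). Our Lemma 3 is an instance of their theorem.

Augmentation has been compared with built-in invariance in several other senses. Chen et al. (2020) analyze it as variance reduction. It gives the same estimator as an invariant kernel in kernel ridge regression (see Mei et al., 2021), and the same global optima as an invariance constraint in deep linear networks (Duan and Montúfar, 2025). Tahmasebi et al. (2026) show that partial augmentation can attain the statistical rate of full augmentation. We ask instead for the exact number of labels at which the data, with no regularizer, determine every tangent direction of a nonlinear network.

Our proofs use the functional Schanuel theorem of Ax (1971). The leading-term argument in Section 5.2 adapts an idea from Arsovski's (2011) proof of Snevily's conjecture.

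## 3 Theory of local linear recovery with data augmentation

### 3.1 Assumptions and definitions

**Assumption.** (i) The model $f_\theta(x)=f(x;\theta)$ has a scalar output and is real analytic on $\mathbb R^d\times\Theta$, where $\Theta$ is a Euclidean space. (ii) $G$ is a group of $d\times d$ permutation matrices. The target $f^*$ is expressible by the model, and $f^*(gx)=f^*(x)$ for all $g\in G$. (iii) Labels are exact. The loss is nonnegative and vanishes exactly when the prediction equals the label.

Let $T_\theta$ be the span of the functions $\partial_{\theta_i}f(\cdot;\theta)$, and let $T_\theta^G$ be its subspace of invariant functions. We write $\mathbf 1_i$ for a coordinate vector, and $\nabla$ for the gradient in $\theta$.

**Definition 1 (LLR-guarantee; Zhang et al., 2024).** Let $f_\theta=f^*$. The target has an LLR-guarantee at $\theta$ from a dataset if it is the only minimizer of the empirical loss on $f^*+T_\theta$. Equivalently, no nonzero function in $T_\theta$ vanishes at all the inputs.

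**Definition 2 (augmented optimistic sample size).** Let $\emptyset\ne A\subseteq G$. Denote by $n_A(\theta)$ the least $n$ for which some dataset
$$\{(ax_j,\,f^*(x_j)) : a\in A,\ 1\le j\le n\}$$
gives an LLR-guarantee at $\theta$. Put
$$O^A(f^*)=\min_{\theta:\,f_\theta=f^*}n_A(\theta).$$

Thus $O^A$ counts labels. For $A=\{1\}$ it is the optimistic sample size of Zhang et al. (2024), who showed that it equals the minimum of $\dim T_\theta$ over the parameters representing $f^*$.

**Definition 3 (weight sharing).** Suppose $G$ acts orthogonally on $\Theta$ with $f(gx;g\theta)=f(x;\theta)$. The weight-shared model is the restriction of $f$ to the fixed subspace $\Theta^G$.

### 3.2 General bounds

**Lemma 1 (tangent space under weight sharing).** *If $\theta\in\Theta^G$, then*
$$\nabla f(gx;\theta)=g\,\nabla f(x;\theta). \tag{1}$$
*The space $T_\theta$ is stable under $G$, and the tangent space of the weight-shared model at $\theta$ is $T_\theta^G$.*

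*Proof.* Differentiating $f(gx;g\theta)=f(x;\theta)$ at a fixed point gives (1). For $\phi_\xi=\xi\cdot\nabla f(\cdot;\theta)$, it follows that $\phi_\xi(gx)=\phi_{g^{-1}\xi}(x)$. So $T_\theta$ is stable, and $\phi_\xi$ is invariant when $\xi\in\Theta^G$. Conversely, an invariant $\phi_\xi$ is unchanged when $\xi$ is replaced by its average over $G$. ∎

**Proposition 1 (sample size at a target point).** *Let $\theta\in\Theta^G$ represent $f^*$.*

*(a) $n_A(\theta)\ge\max\{\dim T_\theta^G,\ \dim T_\theta/|A|\}$.*

*(b) If $n\ge n_A(\theta)$, then almost every $(x_1,\dots,x_n)$ gives an LLR-guarantee at $\theta$ after augmentation by $A$.*

*(c) If $G$ is abelian, then $n_G(\theta)$ is the largest multiplicity of a character of $G$ in $T_\theta\otimes\mathbb C$.*

*Proof.* (a) One label imposes at most $|A|$ linear conditions on $T_\theta$, and at most one on $T_\theta^G$.

(b) Evaluate a basis of $T_\theta$ at the augmented inputs. Some minor of order $\dim T_\theta$ is a nonzero analytic function of $(x_1,\dots,x_n)$, so it vanishes only on a null set.

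(c) Write $T_\theta\otimes\mathbb C=\bigoplus_\chi T_\chi$, where $\phi(gx)=\chi(g)\phi(x)$ on $T_\chi$. The components of a function are linear combinations of its translates. Hence a function vanishes on the orbit of $x$ if and only if all its components vanish at $x$. Evaluation at $n$ points is never injective on $T_\chi$ if $n<\dim T_\chi$, and is injective almost everywhere otherwise. ∎

**Remark 1 (augmentation can fall short of weight sharing).** Let $G=S_3$ act on $\mathbb R^3$. Put $\bar x=x_1+x_2+x_3$, $\Delta=\prod_{i<j}(x_i-x_j)$ and
$$\phi=1+\Delta+(x_1-x_2)+\bar x\,(x_2-x_3).$$
The group permutes the six parameters of the linear model $\sum_g\theta_g\phi(g^{-1}x)$ transitively, so the weight-shared model needs one label.

Let $U$ be the span of $x_1-x_2$ and $x_2-x_3$. Since $\mathbb R[S_3]\cong\mathbb R\oplus\mathbb R\oplus\operatorname{End}(U)$, the translates of $\phi$ span $\langle1,\Delta\rangle\oplus U\oplus\bar xU$. This space contains $(\bar x-c)(x_1-x_2)$ for every $c$, and on any given orbit one of these functions vanishes. So one augmented label never suffices.

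## 4 Upper bounds of augmented optimistic sample sizes for DNNs

### 4.1 DNNs and minimal networks

Fix a depth $L\ge2$ and widths $m_0=d,m_1,\dots,m_{L-1},m_L=1$. A fully-connected tanh network is given by
$$h^{[0]}=x,\qquad h^{[l]}=\tanh(W^{[l]}h^{[l-1]}+b^{[l]})\quad(1\le l<L),\qquad f_\theta=W^{[L]}h^{[L-1]}+b^{[L]}.$$
We regard the input coordinates as the neurons of layer $0$, and call the output neuron $o$. A neuron $v$ outside layer $0$ has an incoming weight vector $w_v$ and a bias $b_v$. The value of an input or hidden neuron $v$ is $h_v$.

The parameters are indexed by the set $E$ of pairs $(v,u)$. Here $v$ lies in a layer $l\ge1$, and $u$ is either a neuron of layer $l-1$ or a symbol $\bullet$ marking the bias, with $h_\bullet=1$. The chain rule gives
$$\partial_{(v,u)}f=\delta_vh_u,\qquad \delta_o=1,\qquad \delta_v=(1-h_v^2)\beta_v,\qquad \beta_v=\sum_{v'}W_{v'v}\delta_{v'}, \tag{2}$$
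where the last two formulas are for hidden $v$, and $v'$ runs over the next layer. These expressions are polynomials in the neuron values, and $\beta_v$ involves only the layers above $v$.

**Definition 4 (irreducible network).** A parameter is irreducible if every hidden neuron has a nonzero incoming and a nonzero outgoing weight vector, and $(w_v,b_v)\ne\pm(w_{v'},b_{v'})$ for distinct neurons of the same hidden layer.

**Theorem 1 (identifiability; Vlačić and Bölcskei, 2021).** *Two irreducible tanh networks of depth $L$ that compute the same function have the same widths. They differ only by permuting the neurons within hidden layers and by negating the incoming weights, bias and outgoing weights of some hidden neurons.*

From now on, $f^*$ is a nonconstant invariant function expressible at depth $L$.

**Lemma 2 (minimal network).** *The target has an irreducible representation $\theta^*$, unique up to the changes in Theorem 1. Put $T^*=T_{\theta^*}$. Every representation $\theta$ of $f^*$ is at least as wide in each layer and satisfies $T_\theta\supseteq T^*$. If it has the same widths, it is irreducible. In every fully-connected architecture of depth $L$ that expresses $f^*$,*
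$$O^A(f^*)=n_A(\theta^*).$$

*Proof.* If $\theta$ is not irreducible, one hidden neuron can be removed without changing the function:

- A neuron with zero outgoing weights is deleted.
- A neuron with zero incoming weights is constant, and is absorbed into the next biases.
- A neuron $v'$ with $(w_{v'},b_{v'})=\pm(w_v,b_v)$ is merged into $v$, by adding its outgoing weights to those of $v$ with that sign.

Each step is undone by an affine map from the narrower parameter space that preserves the function everywhere. In the first two cases, the map restores the neuron with its original parameters and corrects the next biases if needed. In the third, it gives $v'$ a signed copy of the current $(w_v,b_v)$, restores its original outgoing weights, and subtracts them, with the sign, from those of $v$. By the chain rule, the tangent space after the removal is contained in the one before.

No layer becomes empty, because $f^*$ is nonconstant. The process therefore ends at an irreducible network. By Theorem 1, its widths and tangent space depend only on $f^*$. This proves the assertions about $\theta$, and gives $n_A(\theta)\ge n_A(\theta^*)$.

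For equality, pad $\theta^*$ with neurons whose weights and biases all vanish. They have $h_v=\delta_v=0$, so by (2) the tangent space is still $T^*$. ∎

A *weight-shared DNN* is specified by homomorphisms $Q_l$ from $G$ to the signed permutation matrices of size $m_l$, with $Q_0(g)=g$ and $Q_L(g)=1$. It is the model of Definition 3 for the action
$$g\theta=\big(Q_l(g)W^{[l]}Q_{l-1}(g)^{\mathsf T},\ Q_l(g)b^{[l]}\big)_{l=1}^L. \tag{3}$$
Let $O^{\rm sh}(f^*)$ be the least optimistic sample size of $f^*$ over all weight-shared DNNs of depth $L$ that express it, with any widths and any $Q_l$.

**Lemma 3 (symmetry of the minimal network; cf. Shahverdi et al., 2026).** *There is a unique action of the form (3) that fixes $\theta^*$.*

*Proof.* Replacing $W^{[1]}$ by $W^{[1]}g$ gives another irreducible representation of $f^*$. Theorem 1 supplies signed permutation matrices with $Q_0=g$, $Q_L=1$ and
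$$Q_lW^{[l]}=W^{[l]}Q_{l-1},\qquad Q_lb^{[l]}=b^{[l]}.$$
The rows $(w_v,b_v)$ are nonzero and distinct up to sign, so $Q_{l-1}$ determines $Q_l$. The products $Q_l(g)Q_l(g')$ solve the equations for $gg'$. Hence each $Q_l$ is a homomorphism. ∎

In particular, $h^{[l]}(gx)=Q_l(g)h^{[l]}(x)$. Ignoring signs, $G$ permutes the neurons of each layer and preserves $\|w_v\|$. It also permutes $E$, with $g\mathbf 1_e=\pm\mathbf 1_{ge}$. For the minimal network, we write
$$M=|E|,\qquad P=\text{the number of }G\text{-orbits in }E.$$

### 4.2 Theoretical preparation

In this subsection the network is irreducible. Our aim is to show that its gradient can be degenerated to a single coordinate vector. For a neuron $v$ of hidden layer $l$, put
$$\Phi_v(y)=\tanh(w_v\cdot y+b_v),\qquad y\in\mathbb C^{m_{l-1}}.$$

**Lemma 4 (pole line of a neuron).** *There is a complex line $y(t)$ on which $\Phi_v=\coth t$. On this line, every other $\Phi_{v'}$ of the same layer has at most a simple pole at $t=0$, and has none if $\|w_{v'}\|\le\|w_v\|$.*

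*Proof.* Choose a real $y^0$ with $w_v\cdot y^0+b_v=0$, and set
$$y(t)=y^0+(i\pi/2+t)\,w_v/\|w_v\|^2.$$
Then $\Phi_{v'}=\tanh(c+\kappa(i\pi/2+t))$, where $c=w_{v'}\cdot y^0+b_{v'}$ and $\kappa=w_{v'}\cdot w_v/\|w_v\|^2$ are real. A pole at $0$ is simple, and it requires $c=0$ and $\kappa$ to be an odd integer. If $\|w_{v'}\|\le\|w_v\|$, the Cauchy–Schwarz inequality then forces $w_{v'}=\pm w_v$. Together with $c=0$, this gives $(w_{v'},b_{v'})=\pm(w_v,b_v)$, which is excluded. ∎

We use the following case of Theorem 3 of Ax (1971). Let $\zeta_1,\dots,\zeta_q$ be real analytic on $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta_1,\dots,\zeta_q,\exp\zeta_1,\dots,\exp\zeta_q)\ \ge\ q+\operatorname{rank}(\partial\zeta_i/\partial x_j). \tag{4}$$

**Proposition 2 (decoupling of layers).** *Consider the functions $h_u(x)$ of all input and hidden neurons.*

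*(a) Together with $1$, they are linearly independent. In particular, an irreducible network is nonconstant.*

*(b) Every real polynomial identity among them remains true under the substitution $h_v=\Phi_v(y_l)$ for $v$ in layer $l$. Here $x,y_1,\dots,y_{L-1}$ are independent complex vectors that avoid the poles.*

*(c) If the rows of each $W^{[l]}$, $l<L$, are linearly independent over $\mathbb Q$, then the functions $h_u$ are algebraically independent.*

*Proof.* Statement (a) holds for layer $0$. Assume it for layers $0,\dots,k$, where $k\le L-2$. We prove (b) and then (a) for layers $0,\dots,k+1$.

Consider the real linear forms in $(y_1,\dots,y_{k+1})$ given by the $d$ coordinates of $y_1$ and by $w_v\cdot y_l$, for $v$ in layer $l\le k+1$. The additive group they generate is finitely generated and torsion-free, so it has a $\mathbb Z$-basis $\lambda_1,\dots,\lambda_q$. Put
$$\zeta_i=\lambda_i(h^{[0]},\dots,h^{[k]}).$$
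By the induction hypothesis, the $\zeta_i$ are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $d$, because each input coordinate is an integer combination of them.

Let $\alpha_v\in\mathbb Z^q$ be the coordinates of the form $w_v\cdot y_l$ in this basis. In multi-index notation,
$$h_v=\rho_v(\exp\zeta_1,\dots,\exp\zeta_q),\qquad \rho_v(Z)=\frac{\exp(2b_v)Z^{2\alpha_v}-1}{\exp(2b_v)Z^{2\alpha_v}+1}.$$
Hence the field in (4) is generated by the $d+q$ functions $x_1,\dots,x_d,\exp\zeta_1,\dots,\exp\zeta_q$. By (4), these are algebraically independent.

A polynomial identity $F(x,(h_v))=0$ is therefore an identity $F(x,(\rho_v(Z)))=0$ of rational functions of $x$ and $Z$. Evaluating at $Z_i=\exp\lambda_i(y_1,\dots,y_{k+1})$ proves (b).

Suppose a linear relation involves layer $k+1$. Apply (b) to it. Among the neurons of that layer with nonzero coefficient, choose one with largest $\|w_v\|$, and move $y_{k+1}$ along its pole line. Exactly one term has a pole at $t=0$, which is impossible. This proves (a) and completes the induction.

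For (c), take $k=L-2$. The hypothesis makes the vectors $\alpha_v$ linearly independent. The monomials $Z^{2\alpha_v}$ are then algebraically independent over $\mathbb R(x)$, and so are their Möbius images $\rho_v(Z)$. ∎

Put $\nu(v)=\|w_v\|$ for hidden and output neurons, $\nu(u)=1$ for inputs, and $\nu(\bullet)=0$. For $v$ in layer $l$, define the *priority* of $(v,u)$ as the triple
$$(-l,\ \nu(v),\ \nu(u)),$$
ordered lexicographically. In the minimal network, priorities are constant on $G$-orbits.

**Lemma 5 (isolating one parameter).** *Let $R\subseteq E$, and let $e\in R$ have maximal priority in $R$, with ties allowed. If a real homogeneous polynomial vanishes at $(\partial_{e'}f(x))_{e'\in R}$ for every $x\in\mathbb R^d$, then it vanishes at $\mathbf 1_e$.*

*Proof.* The complex zeros of the polynomial form a closed cone $C\subseteq\mathbb C^R$. By Proposition 2(b), $C$ contains the vectors obtained from (2) by substituting $h_v=\Phi_v(y_l)$. We work with these decoupled vectors throughout.

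First, no $\beta_v$ vanishes identically. In the last hidden layer, $\beta_v=W_{ov}\ne0$. In a lower layer, choose $v'$ with $W_{v'v}\ne0$ and with $\|w_{v'}\|$ largest. By downward induction, the variables above $v'$ can be fixed so that $\beta_{v'}\ne0$. On the pole line of $v'$, the term $W_{v'v}(1-h_{v'}^2)\beta_{v'}$ has a double pole, and the other terms of $\beta_v$ have no pole.

Let $e=(v,u)$, with $v$ in layer $l$. Then $R$ contains no parameter of a lower layer. We claim that $C$ contains
$$\sum_{u':\,(v,u')\in R}h_{u'}\,\mathbf 1_{(v,u')} \tag{5}$$
for all admissible values of the variables below layer $l$.

If $v=o$, then (5) is the decoupled vector itself. Otherwise, fix the variables above layer $l$ so that $\beta_v\ne0$, and move $y_l$ along the pole line of $v$. The coordinates in higher layers have at most simple poles. A coordinate $(v',u')\in R$ in layer $l$ with $v'\ne v$ has no pole, because $\nu(v')\le\nu(v)$. Since $t^2(1-\coth^2t)\to-1$, multiplying by $-t^2/\beta_v$ and letting $t\to0$ gives (5).

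There are now three cases.

- If $u=\bullet$, maximality of the priority shows that (5) is already $\mathbf 1_e$.
- If $u$ is an input, take $x=\mathbf 1_u/t$, multiply (5) by $t$, and let $t\to0$.
- If $u$ is hidden, move $y_{l-1}$ along the pole line of $u$, multiply by $t$, and let $t\to0$. The other terms disappear, because $\nu(u')\le\nu(u)$.

In each case $\mathbf 1_e\in C$. ∎

### 4.3 Upper bounding the sample size via coverings

**Theorem 2 (one label for each translate).** *Consider the minimal network of $f^*$. Let $E'\subseteq E$ be stable under $G$, and suppose that*
$$E'=Ae_1\cup\dots\cup Ae_n.$$
*Then there are $x_1,\dots,x_n$ such that the projections of the vectors $\nabla f(ax_j;\theta^*)$, for $a\in A$ and $j\le n$, span $\mathbb R^{E'}$. In particular, if $E'=E$, then $O^A(f^*)\le n$.*

*Proof.* Number the $e_j$ by nonincreasing priority, and put $\xi_j=\mathbf 1_{e_j}$. The vectors $a\xi_j$ span $\mathbb R^{E'}$. We replace $\xi_n,\xi_{n-1},\dots,\xi_1$ in turn by projected gradients, keeping this spanning property.

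At step $j$, let $R$ consist of the elements of $E'$ whose priority is at most that of $e_j$. Each element of $E'\setminus R$ lies in some $Ae_i$ with $i<j$, and $\xi_i$ has not yet been replaced. So it is enough that the projections onto $\mathbb R^R$ continue to span.

They span at present, so they have a nonzero minor of order $|R|$. Since $R$ is stable under $G$, projection commutes with the action. With the other $\xi_i$ fixed, the minor is therefore a homogeneous polynomial in the projection of $\xi_j$. It is nonzero at $\mathbf 1_{e_j}$. By Lemma 5, it is nonzero at the projection of some $\nabla f(x_j;\theta^*)$. Replace $\xi_j$ by the projection of this gradient onto $\mathbb R^{E'}$.

After the last step, (1) gives the spanning assertion. If $E'=E$, no nonzero function in $T^*$ vanishes at all the points $ax_j$, and Lemma 2 applies. ∎

Taking $A=\{1\}$ gives $\dim T^*=M$, which is the full-rank theorem of Grohs and Trödler (2026) for scalar outputs.

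## 5 Exact optimistic sample sizes

### 5.1 Full augmentation

**Definition 5 (odd neuron).** A hidden neuron $v$ of the minimal network is odd if $Q_l(g)\mathbf 1_v=-\mathbf 1_v$ for some $g\in G$. In that case $h_v(gx)=-h_v(x)$.

An odd neuron has $b_v=-b_v=0$. It cannot lie in the last hidden layer, since its output weight would vanish for the same reason. Its stabilizer has a nontrivial sign character, and hence even order. Thus there are no odd neurons if all hidden biases of $\theta^*$ are nonzero, or if $L=2$, or if $|G|$ is odd.

**Theorem 3 (augmentation matches weight sharing).** *Let $f^*$ be a nonconstant invariant function expressible by a fully-connected tanh network of any depth and widths. Then*
$$O^{\rm sh}(f^*)=\dim(\mathbb R^E)^G\ \le\ O^G(f^*)\ \le\ P.$$
*If the minimal network has no odd neuron, then*
$$O^G(f^*)=O^{\rm sh}(f^*)=P,$$
*and almost every choice of $P$ inputs gives an LLR-guarantee after augmentation.*

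*Proof.* Since $\dim T^*=M$, the map $\xi\mapsto\xi\cdot\nabla f(\cdot;\theta^*)$ is an isomorphism from $\mathbb R^E$ onto $T^*$. By Lemma 1, it maps $(\mathbb R^E)^G$ onto $(T^*)^G$.

Let $\theta$ represent $f^*$ in any weight-shared DNN. By Lemmas 1 and 2, the tangent space of that model is $T_\theta^G\supseteq(T^*)^G$. The network of Lemma 3 attains equality. Hence $O^{\rm sh}(f^*)=\dim(\mathbb R^E)^G$.

The lower bound on $O^G$ follows from Proposition 1(a) and Lemma 2. The upper bound is Theorem 2, with one $e_j$ from each orbit.

Suppose no neuron is odd. If $g$ fixes $e=(v,u)$, then it acts with sign $+1$ on both $v$ and $u$, so $g\mathbf 1_e=\mathbf 1_e$. Each orbit therefore supports exactly one invariant vector up to scale, and $\dim(\mathbb R^E)^G=P$. The last assertion is Proposition 1(b). ∎

**Remark 2 (permutation-invariant targets).** Let $S_N$, with $N\ge2$, permute $N$ items. Suppose layer $l$ of the minimal network consists of $c_l$ channels of $N$ neurons, each permuted like the items. Then $M\ge N^2$, whereas
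$$O^G(f^*)=\sum_{l=1}^{L-1}c_l(2c_{l-1}+1)+c_{L-1}+1$$
does not depend on $N$. By Theorem 2, the same number of labels suffices with only $N(N-1)$ of the $N!$ permutations: take one that carries $(1,2)$ to each ordered pair of distinct items.

At the minimal widths, the same threshold governs the nonlinear problem.

**Corollary 1 (local recovery by gradient descent).** *Suppose there is no odd neuron. Train the fully-connected network of minimal widths on the squared loss, with augmentation by $G$. For almost every choice of $n$ inputs:*

*(a) If $n\ge P$, gradient descent with a small enough step converges linearly to $\theta^*$ from every nearby initialization, symmetric or not.*

*(b) If $n<P$, there are zero-loss parameters arbitrarily close to $\theta^*$ that do not represent $f^*$.*

*Proof.* (a) The gradients at the augmented inputs span $\mathbb R^E$, so the Hessian of the loss at $\theta^*$ is positive definite.

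(b) The map $\theta\mapsto(f_\theta(x_j))_{j\le n}$ on $(\mathbb R^E)^G$ is a submersion at $\theta^*$. Near $\theta^*$, its fiber has dimension $P-n$ and consists of zero-loss parameters. By Lemma 2, only finitely many parameters of these widths represent $f^*$. ∎

### 5.2 Partial augmentation

In practice one often uses only a few transformations, such as shifts by one or two pixels. Translates of $A$ need not tile $G$, so the covering bound can be wasteful. We show that nothing is lost when the action is free, meaning that only the identity fixes an input or a hidden neuron.

**Lemma 6 (unique best allocation).** *Finitely many rows are to be distributed among boxes whose prescribed sizes add up to the number of rows. Putting row $r$ in box $B$ earns a monomial $\mu(r,B)$, which is $1$ or a power of a single variable. Assume that:*

*(i) for fixed $r$, the monomials $\mu(r,B)$ are distinct;*

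*(ii) for fixed $B$, no variable occurs in $\mu(r,B)$ for two different rows.*

*Then, in any lexicographic order, exactly one distribution maximizes the product of the earnings.*

*Proof.* We use induction on the number of rows, discarding boxes of size zero. If no variable occurs, then (i) leaves at most one box.

Otherwise, let $\tau$ be the greatest variable that occurs. By (i), each row in which $\tau$ occurs has a unique box giving its highest power. By (ii), these boxes are different for different rows. All these placements can therefore be made at once, and a distribution maximizes the exponent of $\tau$ exactly when it makes them. Remove those rows, reduce the box sizes, and apply the induction hypothesis. ∎

**Theorem 4 (each copy is worth one sample).** *Suppose $G$ acts freely on the inputs and on the hidden neurons of the minimal network. Suppose also that the rows of each $W^{[l]}$, $l<L$, are linearly independent over $\mathbb Q$. Then, for every $n$ and almost every $(x_1,\dots,x_n)$, every square submatrix of*
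$$\big[\partial_ef(gx_j;\theta^*)\big]_{(j,g)\in\{1,\dots,n\}\times G,\ e\in E}$$
*is nonsingular. Consequently any $M$ of the points $gx_j$ give an LLR-guarantee, and*
$$O^A(f^*)=\lceil M/|A|\rceil\qquad\text{for every nonempty }A\subseteq G.$$

*Proof.* Since the action is free, we can change the signs of neurons so that every $Q_l(g)$ is a permutation matrix. This changes only the signs of columns. Then $h_v(gx)=h_{g^{-1}v}(x)$.

By Proposition 2(c), and because the $x_j$ vary independently, the functions $\tau_{j,v}=h_v(x_j)$ are algebraically independent. It suffices to prove that each minor is a nonzero polynomial in them. It is then a nonzero analytic function of the inputs.

For a row $r=(j,g)$, put $\tau(r,v)=\tau_{j,g^{-1}v}$. For fixed $r$, these variables are distinct. For fixed $v$, they are also distinct, by freeness.

Use a lexicographic order in which variables of lower layers are greater. The polynomials $\beta_v$ are nonzero, as shown in the proof of Lemma 5. By (2), the entry in row $r$ and column $(v,u)$ has leading monomial
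$$\tau(r,u)\,\tau(r,v)^2\times(\text{a monomial in the layers above }v), \tag{6}$$
where $\tau(r,\bullet)=\tau(r,o)=1$.

Fix a square submatrix with column set $R$. We show that exactly one bijection from its rows to $R$ maximizes the product of the monomials (6). That product then cannot cancel in the determinant.

For a neuron $u$, let $R_u$ be the set of columns $(v,u)\in R$. We maximize over the variables of layer $0$, then those of layer $1$, and so on. We claim that the bijections that remain optimal after layer $l$ are exactly those with

- a prescribed row in each column $(v,u)\in R$ with $v$ in a layer at most $l$, and
- a prescribed set of rows in each $R_u$ with $u$ in layer $l$.

For $l=0$, take as boxes the sets $R_u$ for inputs $u$, earning $\tau(r,u)$, and one box of all other columns, earning $1$. Lemma 6 proves the claim.

Let $1\le l<L$, and assume the claim for $l-1$. The columns whose rows are already prescribed contribute a fixed monomial in the variables of layer $l$. The remaining choices split into independent allocation problems.

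1. For each $u$ in layer $l-1$, the rows assigned to $R_u$ are distributed among its single columns $(v,u)$. Such a column earns $\tau(r,v)^2$.
2. The rows not yet assigned are distributed among three kinds of boxes. For $v$ in layer $l$, the bias column $(v,\bullet)$, if it is in $R$, earns $\tau(r,v)^2$, and the set $R_v$ earns $\tau(r,v)$. One last box contains all remaining columns and earns $1$.

Each problem satisfies the hypotheses of Lemma 6. The total product is maximal exactly when the product in each problem is maximal. This proves the claim for $l$.

After layer $L-1$, each set $R_v$ of that layer has at most one column, and the last box contains at most the output bias. The optimal bijection is therefore unique.

The statements about LLR follow from Lemma 2 and Proposition 1(a). ∎

### 5.3 Comparison of architectures

Let $G$ be the group of the $N=D^2$ cyclic shifts of a $D\times D$ image. In a *periodic CNN*, every pair of channels in consecutive layers is joined by an $s\times s$ kernel with stride $1$, where $s\le D$. Each hidden channel has one bias. The output is an affine function of the channel averages of the last hidden layer.

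Untying all parameters gives the *CNN without weight sharing*. Its parameters form a $G$-stable set $E'\subseteq E$.

**Corollary 2 (periodic CNN targets).** *For almost every parameter of a periodic tanh CNN of any depth, the function $f^*$ that it computes has the following values of $O^A$, for every nonempty set $A$ of shifts:*

*(a) in the CNN itself, the number of its parameters;*

*(b) in the CNN without weight sharing, $\lceil|E'|/|A|\rceil$;*

*(c) in every fully-connected network of that depth that expresses $f^*$, $\lceil M/|A|\rceil$.*

*For $A=G$, the values in (a) and (b) are equal.*

*Proof.* For a nonzero rational vector $\alpha$, the equation $\alpha^{\mathsf T}W^{[l]}=0$ is linear in the kernels. It is nontrivial: take a single nonzero kernel entry, leading into a channel on which $\alpha$ is nonzero. Outside a countable union of proper subspaces, the rows are thus linearly independent over $\mathbb Q$ and all parameters are nonzero. The network is then irreducible, the action in Lemma 3 is by shifts, and Theorem 4 gives (c).

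By Lemma 2, any representation of $f^*$ in the CNN without sharing is obtained from $\theta^*$ by permutations and sign changes. It has $|E'|$ nonzero entries, so its support is again $E'$. The tangent space of this model is spanned by the derivatives in the nonzero parameters, and is therefore the same at all these representations. Theorem 4, applied to the columns $E'$, gives (b).

By Lemma 1, the tangent space of the CNN is the invariant part of that space. Its dimension is the number of orbits in $E'$, which is the number of CNN parameters. Augmentation imposes no further conditions on invariant functions. This gives (a).

Finally, all orbits in $E'$ have size $N$, apart from the output bias. Their number is $\lceil|E'|/N\rceil$. ∎

| Architecture | No augmentation | Any $r$ shifts | All $N$ shifts |
|---|---|---|---|
| CNN | $k(s^2+2)+1$ | $k(s^2+2)+1$ | $k(s^2+2)+1$ |
| CNN without sharing | $kN(s^2+2)+1$ | $\lceil (kN(s^2+2)+1)/r\rceil$ | $k(s^2+2)+1$ |
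| Fully-connected | $kN(N+2)+1$ | $\lceil (kN(N+2)+1)/r\rceil$ | $k(N+2)+1$ |

*Table 1: Labels needed for LLR of a generic two-layer periodic CNN with one input channel and $k$ kernels.*

For $D=28$ and $s=3$, full augmentation takes the CNN without sharing from $8624k+1$ labels to the CNN's own $11k+1$. It takes the fully-connected network from $616224k+1$ to $786k+1$. Augmentation removes the whole cost of untying the weights, and the cost of nonlocal connections remains.

## 6 Limits of the equivalence

The hypothesis on odd neurons in Theorem 3 cannot be dropped. A weight from an odd neuron to an invariant neuron is forced to vanish under weight sharing. With augmentation, its value must still be learned from data.

**Proposition 3 (quadratic gap from odd neurons).** *Let $G$ exchange the two coordinates of $\mathbb R^2$. For every $p\ge3$, there is an invariant three-layer target with*
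$$O^{\rm sh}(f^*)=5p+6,\qquad O^G(f^*)=p^2+3p+4.$$

*Proof.* Put $z=\sum_{k=1}^p\tanh(k(x_1-x_2))$ and
$$f^*(x)=\tanh(1+z)+\tanh(1-z)+\sum_{k=1}^p\tanh\big(k\tanh(x_1+x_2)\big).$$
This is an irreducible network of widths $(2,p+1,p+2,1)$, so $M=p^2+8p+10$.

The exchange has traces $0,\ 1-p,\ p,\ 1$ on the four layers. By (3), its trace on $\mathbb R^E\cong T^*$ is
$$(1-p)+(2-p)p+(p+1)=2+2p-p^2.$$
The trivial and sign characters therefore have multiplicities $5p+6$ and $p^2+3p+4$. The second is larger for $p\ge3$. Apply Theorem 3, Lemma 2 and Proposition 1(c). ∎

The second limit concerns networks far from the target.

**Proposition 4 (distant interpolants).** *Consider a fully-connected architecture with hidden widths $m_l\ge2$. Let $M'$ be the number of parameters of the network with one input and hidden widths $\lfloor m_l/2\rfloor$. Suppose $f^*$ is not a function of the coordinate sum $\bar x$. If $n\le M'$, then for almost every choice of $n$ inputs, the architecture contains a function other than $f^*$ that fits the fully augmented data.*

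*Proof.* Let $\psi(\cdot;\eta)$ be the smaller network, and let $\eta_0$ be irreducible. Its $M'$ derivatives are linearly independent. For almost all inputs, $\eta\mapsto(\psi(\bar x_j;\eta))_{j\le n}$ is therefore a submersion at $\eta_0$. So there are $\varepsilon>0$ and $\eta$ such that
$$x\mapsto\varepsilon^{-1}\big(\psi(\bar x;\eta)-\psi(\bar x;\eta_0)\big)$$
takes the value $f^*(x_j)$ at each $x_j$. This function is invariant, is expressible with widths $m_l$, and differs from $f^*$. ∎

If $L\ge3$ and all hidden widths equal $m\ge d$, then $M'$ is at least a constant fraction of the total number of parameters. With random inputs, excluding every other interpolant thus takes labels in proportion to the full parameter count, however large $G$ is.

## 7 Conclusion

For deep tanh targets without odd neurons, data augmentation and weight sharing have the same optimistic sample size. For generic periodic CNN targets, each augmented copy contributes as much to the rank as a new labelled sample. These are statements about exact rank with exact labels. They give no bound on conditioning and no guarantee for training from a random initialization.

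Three questions remain open. (i) What is $O^G$ when $G$ is nonabelian and odd neurons are present? Theorem 3 gives only bounds in that case. (ii) Does Theorem 4 hold without rational independence of the rows? (iii) For which other activations does Theorem 3 hold?
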